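# On the Cost of Keeping the First Greedy Facilities in Random $\ell_\infty$ Instances of the Uncapacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flaxman, Frieze and Vera proved that three greedy facility location algorithms lose a constant factor on uniformly random points in the square with the $\ell_\infty$ metric. We determine, up to constants, how much of this loss is forced by the algorithms' first decisions.

We work in their model, in any fixed dimension $d\ge2$. There are $n$ points, and a grid of $m^d$ facilities is asymptotically optimal, where $m\to\infty$ and $m^d=o(n/\log n)$. Fix a small $\theta>0$, stop one of the algorithms after it opens $\theta m^d$ facilities, and complete its solution optimally. With high probability the resulting approximation ratio is
$$1+\Theta\big(\theta^{2^d/(2^d-1)}\big),$$
which is $1+\Theta(\theta^{4/3})$ in the plane. The same holds if the first facilities are chosen at random. The lower bound rests on a sharp stability theorem for approximate tilings by cubes.

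**Keywords:** Probabilistic Analysis of Algorithms, Facility Location, Cube Tilings

## 1. INTRODUCTION

A greedy algorithm does not take back its decisions. When it returns a poor solution, the fault may lie with its last steps, which a better finishing procedure could replace, or with its first steps. This paper measures the cost of the first steps.

In the uncapacitated facility location problem with uniform opening cost $f$, we are given a finite set $\mathcal X$ of cities in a metric space. We open facilities at a nonempty set $F\subseteq\mathcal X$ and pay
$$\operatorname{cost}(F)=f|F|+\sum_{X\in\mathcal X}\operatorname{dist}(X,F).$$
Two greedy algorithms $H_1,H_2$ are due to Jain, Mahdian, Markakis, Saberi and Vazirani [5], and a third, $H_3$, to Mahdian, Ye and Zhang [8]. Their worst-case ratios are at most 1.861, 1.61 and 1.52. Other algorithms have recently reached the hardness threshold of about 1.463; see [4, 9].

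Flaxman, Frieze and Vera [2] ran $H_1,H_2,H_3$ on random points in the square. They proved that each has ratio at least $1+\epsilon$ for a constant $\epsilon>0$, although a square grid of facilities is asymptotically optimal. Their explanation is that the first facilities open at essentially random places. Their proof finds pairs of such facilities, a few grid steps apart, that do not fit into a common tiling by squares.

We ask how far this explanation can be pushed. Suppose that we keep only a $\theta$ fraction of a grid's worth of greedy facilities. Adding them to the grid loses a factor $1+O(\theta)$. Pairs like those of [2] have density only of order $\theta^2$. We show that the true loss has order $\theta^{4/3}$, and we find the exponent in every dimension $d\ge2$.

The lower bound is a statement about cube tilings. Keller [6] proved that any two centers in a tiling by unit cubes differ by a nonzero integer in some coordinate. Kisielewicz and Przesławski [7] described the classes of centers that are congruent modulo $\mathbb Z^d$ in periodic tilings, and their work suggested the mixed differences in our Lemma 4. Frijio [3] studies the stability of lattice cube tilings. We need a stability result for arbitrary point sets, with the correct dependence on the scale, and we know of no earlier one.

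### 1.1 Random model

Fix $d\ge2$ and put $D=2^d-1$. We write $\|\cdot\|$ for the $\ell_\infty$ norm and use it for all distances. Boxes and cubes are axis-parallel, and $\langle x\rangle$ is the distance from a real number $x$ to the nearest integer.

Let $\mathcal X=\{X_1,\dots,X_n\}$ consist of independent uniform points of $\Lambda=[0,m]^d$, where $m$ is an integer. Throughout,
$$m\to\infty,\qquad \nu=\frac n{m^d},\qquad \frac{\nu}{\log n}\to\infty,\qquad \kappa=\frac1{2(d+1)},\qquad f=\kappa\nu .$$
For $d=2$ this is the model of [2], with lengths and costs multiplied by $m$. An event holds **whp** if its probability tends to 1 as $n\to\infty$.

For $S\subseteq\mathcal X$, let $OPT(S)$ be the least cost of a solution containing $S$, and let $OPT=OPT(\emptyset)$.

**THEOREM 1.** *For each $d\ge2$ there are $c,C,\theta_0>0$ such that the following holds for every fixed $0<\theta\le\theta_0$. Let $S$ be the first $\lfloor\theta m^d\rfloor$ facilities opened by $H_1$, $H_2$ or $H_3$, or let $S=\{X_1,\dots,X_{\lfloor\theta m^d\rfloor}\}$. Then* **whp**
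$$1+c\,\theta^{1+1/D}\ \le\ \frac{OPT(S)}{OPT}\ \le\ 1+C\,\theta^{1+1/D}.$$

The output of each algorithm contains its first facilities, so the lower bound implies the theorem of [2]. It also applies to every algorithm that starts in the same way and keeps those facilities. The upper bound comes from an explicit completion, and shows that these facilities alone force no larger loss.

To state the geometric result, define the *slack* of a nonempty discrete set $P\subset\mathbb R^d$ at $x$ by
$$e_P(x)=\operatorname{dist}(x,P)-\tfrac12+\sum_{p\in P}\big(\tfrac12-\|x-p\|\big)_+ .$$
If $p^*$ is a point of $P$ nearest to $x$, then
$$e_P(x)=\big(\|x-p^*\|-\tfrac12\big)_++\sum_{p\ne p^*}\big(\tfrac12-\|x-p\|\big)_+\ \ge0. \tag{1}$$
Thus $e_P$ measures the depth of the gaps and overlaps of the unit cubes centered at $P$. It is the continuous form of the complementary slackness gap for the dual solution in [2].

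For an integer $w\ge2$ let
$$w_r=w^{2^{r-1}}\quad(1\le r\le d),\qquad\text{so that}\qquad w_1\cdots w_{r-1}=w_r/w. \tag{2}$$
For a permutation $\pi$ of $[d]$, let $R_\pi$ be the box whose side in direction $\pi(r)$ is $[0,w_r]$. Its volume is $w^D$. Let $R_\pi^+=R_\pi+[-1,1]^d$.

**THEOREM 2.** *Given $d$, $M$ and $0<\epsilon\le1/8$, there is $c_0>0$ with the following property. Let $P$ have at most $M$ points in any cube of side 2, let $a\in P$, and let $w\ge2$ be an integer. Suppose that*
$$\int_{a+R_\pi^+}e_P<\frac{c_0}{w}\qquad\text{for every }\pi.$$
*Then for some $\pi$, at least $(4d)^{-2d}w^D$ points $p\in P\cap(a+R_\pi^+)$ satisfy $\langle p_{\pi(d)}-a_{\pi(d)}\rangle\le\epsilon$.*

The exponent $D$ cannot be increased, as we show at the end of Section 3.

### 1.2 Outline

Section 2 describes the algorithms and our completion. Section 3 passes to a continuous problem and bounds the cost of the completion. In Section 4.1 we prove Theorem 2 and deduce a deterministic lower bound. Section 4.2 shows that pairs of early greedy facilities behave much like pairs of independent points. Section 4.3 combines these results.

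Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

## 2. THE ALGORITHMS

**Algorithm $H_1$.** A clock $t$ runs from 0 until every city is connected. An unconnected city $X$ offers $(t-\|X-Y\|)_+$ to each unopened facility $Y$. A facility opens when its offers total $f$. An unconnected city connects as soon as it is within distance $t$ of an open facility. Simultaneous events are processed in any order.

**Algorithm $H_2$.** This is $H_1$ with one addition. A city $X$ connected to $Y'$ offers its possible saving $(\|X-Y'\|-\|X-Y\|)_+$ to $Y$. It switches to $Y$ if $Y$ opens and is closer.

**Algorithm $H_3$.** Run $H_2$ with opening cost $1.504f$, and then greedily open further facilities under the true cost. Only the first phase will concern us.

For our completion, let $\Delta(w)=\prod_{i=1}^d[-3w_i,3w_i]$. For $a\in S$, let $w(a)$ be the largest integer $w\ge2$ such that $a+\Delta(w)$ lies in $\Lambda$ and contains no other point of $S$. If there is no such integer, let $w(a)=1$.

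**Completion Heuristic**

(a) Divide $\Lambda$ into $m^d$ unit cells.

(b) For each $a\in S$ with $w=w(a)\ge2$, take the block of $(2w_1+1)\times\dots\times(2w_d+1)$ cells centered on a cell containing $a$. This block is the current piece. Subdivide it afresh by doing the following for $i=d,d-1,\dots,1$.

1. Cut the current piece into the central slab $|x_i-a_i|\le\frac12$ and, on each side of it, $w_i$ slabs of equal thickness.
2. Cut the non-central slabs into cells along the original grid hyperplanes in directions $1,\dots,i-1$. The central slab becomes the current piece.

The last piece is the unit cube centered at $a$, and it is also a cell.

(c) Let $P$ consist of $S$ and the centers of all cells. Open a city nearest to each point of $P$.

Here is an informal explanation of the exponent in the plane. Sliding the middle of a line of $\ell$ cells by a constant distance distorts each cell by about $1/\ell$, at total cost about $\ell\cdot\ell^{-2}$. To match one coordinate of $a$ we slide a line of $w$ cells, at cost $1/w$. To match the other we carry that whole line sideways, by sliding $w$ lines of length $w^2$. This also costs $1/w$. The operation occupies area $w^3$, and area $1/\theta$ is available for each point of $S$. So each point costs $\theta^{1/3}$. The main work is to rule out every better arrangement.

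## 3. A NEARLY OPTIMAL COMPLETION

### 3.1 A continuous problem

For finite nonempty $P\subset\Lambda$, define
$$\mathcal E(P)=\kappa|P|+\int_\Lambda\operatorname{dist}(x,P)\,dx-\frac{m^d}2,\qquad \mathcal E^*(S)=\inf_{S\subseteq P\subset\Lambda}\mathcal E(P).$$
Since $\int_{\mathbb R^d}(\frac12-\|x\|)_+dx=\kappa$, we have
$$\mathcal E(P)\ge\int_\Lambda e_P\ge0. \tag{3}$$
The centers of the unit cells have $\mathcal E=0$.

As in [2], we use a finer grid. Let $\eta=1/\lceil(\nu/\log n)^{1/(2d)}\rceil$, so that $\eta\to0$ and $\nu\eta^d/\log n\to\infty$. By the Chernoff and union bounds, **whp**
$$\text{every cube of the $\eta$-grid in $\Lambda$ contains }(1+o(1))\nu\eta^d\text{ cities.} \tag{4}$$

**LEMMA 1.** *If (4) holds then, uniformly in $S\subseteq\mathcal X$,*
$$\frac{OPT(S)}{OPT}=(1+o(1))\left(1+\frac{2\mathcal E^*(S)}{m^d}\right).$$

**Proof** The function $\operatorname{dist}(\cdot,P)$ varies by at most $\eta$ on each small cube. So (3) and (4) give
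$$\operatorname{cost}(P)=(1+o(1))\,\nu\,\big(m^d/2+\mathcal E(P)\big)$$
uniformly in $P\subset\Lambda$. Moving each point of $P$ to a nearest city fixes $S$ and adds at most $\eta n=o(\nu m^d)$ to the cost. Now minimize over $P\supseteq S$, and over all $P$. □

### 3.2 An upper bound on $\mathcal E^*(S)$

**LEMMA 2.** *Every finite $S\subset\Lambda$ satisfies $\mathcal E^*(S)\le C\sum_{a\in S}1/w(a)$.*

**Proof** The block of $a$ lies in $a+\frac12\Delta(w(a))\subseteq\Lambda$. If the blocks of $a$ and $b$ met and $w(a)\ge w(b)$, we would have $b\in a+\Delta(w(a))$. So the blocks are disjoint and the heuristic is well defined.

Serve every cell from its center. Consider a cell $B$ with center $p$, one side of length $s$, and all other sides of length 1. Let $B'$ be the unit cube centered at $p$. The contribution of $B$ to $\mathcal E$ is at most
$$\kappa+\int_B\big(\|x-p\|-\tfrac12\big)dx=\int_{B\triangle B'}\big|\|x-p\|-\tfrac12\big|\,dx\le\frac{(s-1)^2}2 .$$
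By (2), stage $i$ creates $2w_i\prod_{j<i}(2w_j+1)\le3^dw_i^2/w$ cells, each with $|s-1|\le1/(2w_i)$. So the block of $a$ contributes at most $C/w(a)$. Unit cells contribute nothing, and each point with $w(a)=1$ adds at most $\kappa$. □

Apply this construction to a single vertex $a$ of the unit grid, with a parameter $w'$ of our choice. The total slack is $O(1/w')$. Only the $O(w'^D)$ centers in the block can have $\langle p_i-a_i\rangle<\frac12$ for any $i$. Taking $w'$ to be a large constant multiple of $w$ shows that the order $w^D$ in Theorem 2 is best possible.

## 4. PROOF OF THE MAIN THEOREM

### 4.1 Properties of solutions with small slack

In Sections 4.1.1–4.1.3, $P$ has at most $M$ points in any cube of side 2. Let $Q=[-\frac12,\frac12)^d$, and let $N(x)$ be the number of cubes $p+Q$, $p\in P$, that contain $x$.

#### 4.1.1 The cost of a gap or an overlap

**LEMMA 3.** *There is $c_1=c_1(d,M)>0$ with the following property. If $B$ is a cube of side $\delta\le\frac12$ and $N\ne1$ on at least a $2^{-d}$ fraction of $B$, then $\int_Be_P\ge c_1\delta^{d+1}$.*

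**Proof** Let $h=2^{-d-3}\delta/(dM)$. At most $M$ of the cubes $p+Q$ come within $h$ of $B$. Discard the points of $B$ that lie within $h$ of a facet hyperplane of one of these cubes. This removes volume at most $4dMh\delta^{d-1}=2^{-d-1}\delta^d$.

A remaining point with $N=0$ is at distance at least $\frac12+h$ from $P$. A remaining point with $N\ge2$ is within $\frac12-h$ of two points of $P$. In both cases (1) gives $e_P\ge h$. □

#### 4.1.2 Fractional parts persist

Partition $[d]$ into a nonempty set $I$ and its complement $J$, and write $x=(x_I,x_J)$. If $J=\emptyset$, we regard $\mathbb R^J$ as one point of volume 1. For $k\in\mathbb Z^I$ and a vector of tolerances $t\in(0,\frac12)^I$, define
$$U_k(t)=\bigcup\big\{p_J+Q_J:\ p\in P,\ |p_i-k_i|\le t_i\text{ for all }i\in I\big\}\subseteq\mathbb R^J .$$
A scalar tolerance stands for the constant vector.

**LEMMA 4.** *Given $0<\epsilon\le1/8$ and $0<\beta\le1$, there is $c_2=c_2(d,M,\epsilon,\beta)>0$ with the following property. Let $L\ge1$ be an integer, and let $\Omega\subset\mathbb R^J$ be a box with all sides at least 1. Suppose that*

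(i) *the sets $U_k(\epsilon)$ with $k\in\{0,\dots,L\}^I$ cover at least a $\beta$ fraction of $\Omega$, and*

(ii) *the integral of $e_P$ over the 1-neighborhood of $[0,L]^I\times\Omega$ is less than $c_2\operatorname{vol}(\Omega)/L$.*

*Then the sets $U_k(3\epsilon)$ with $k\in\{0,\dots,L\}^I$ and $\max_ik_i=L$ cover at least a $\beta/2$ fraction of $\Omega$.*

**Proof** Suppose that (i) holds and the conclusion fails. We sweep through the indices $k$ while slowly relaxing the tolerance, and charge each loss of coverage to the slack.

*The sweep.* Let $\delta=\epsilon\beta/(40d^2L)$. For $0\le\ell\le dL$ and $t\in[\epsilon,2\epsilon]^I$, put
$$\mathcal K_\ell=\Big\{k\in\{0,\dots,L\}^I:\ \sum_ik_i\ge\ell\ \text{ or }\ \max_ik_i=L\Big\},\qquad V_\ell(t)=\bigcup_{k\in\mathcal K_\ell}U_k(t+\ell\delta).$$
All these tolerances lie in $[\epsilon,3\epsilon]$. Hence $V_0(t)$ covers at least a $\beta$ fraction of $\Omega$, and $V_{dL}(t)$ covers less than a $\beta/2$ fraction. For $\ell<dL$ let
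$$A_\ell(t)=\{y\in\Omega\cap V_\ell(t):\ \operatorname{dist}(y,V_{\ell+1}(t))>\delta\}.$$

Passing from a union of unit cubes to its $\delta$-neighborhood adds at most $10d\delta\operatorname{vol}(\Omega)$ to its volume in $\Omega$. To see this, thicken it in one coordinate direction at a time. A line in that direction meets the current set in components of length at least 1. At most $s+4\le5s$ of them come within $\delta$ of a segment of length $s\ge1$, and each grows by $2\delta$. It follows that
$$\operatorname{vol}(\Omega\cap V_\ell(t))-\operatorname{vol}(\Omega\cap V_{\ell+1}(t))\le\operatorname{vol}(A_\ell(t))+10d\delta\operatorname{vol}(\Omega).$$
Summing over $\ell$ gives
$$\sum_{\ell<dL}\operatorname{vol}(A_\ell(t))\ge\frac\beta4\operatorname{vol}(\Omega)\qquad\text{for every }t\in[\epsilon,2\epsilon]^I. \tag{5}$$

*Each loss produces a gap or an overlap.* Fix $y\in A_\ell(t)$ and put $s=t+\ell\delta$. Choose $k\in\mathcal K_\ell$ and $p^0\in P$ that witness $y\in U_k(s)$. Since $y\notin V_{\ell+1}(t)$, we have $k\notin\mathcal K_{\ell+1}$. So $\sum_ik_i=\ell$ and $\max_ik_i<L$. In particular, $k+v\in\mathcal K_{\ell+1}$ for every nonzero $v\in\{0,1\}^I$.

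Choose a cube $B_J$ of side $\delta$ with $y\in B_J\subseteq p^0_J+Q_J$. For $z\in(0,\delta)^I$, set
$$b_i^-=k_i-s_i-\delta+z_i,\qquad b_i^+=k_i+s_i+z_i\qquad(i\in I).$$
Let $\chi$ be the indicator of $[-\frac12,\frac12)$. Since $0<b_i^+-b_i^-<1$, every real $p_i$ satisfies
$$\chi(b_i^-+\tfrac12-p_i)-\chi(b_i^++\tfrac12-p_i)=\mathbf 1\big[p_i\in(b_i^-,b_i^+]\big]-\mathbf 1\big[p_i-1\in(b_i^-,b_i^+]\big].$$
Take $y'\in B_J$. Multiply these identities over $i\in I$, and sum over the $p\in P$ with $y'\in p_J+Q_J$. We obtain
$$\sum_{\sigma\in\{-,+\}^I}(-1)^{|\{i:\sigma_i=+\}|}N\big((b_i^{\sigma_i}+\tfrac12)_{i\in I},\,y'\big)=\sum_{v\in\{0,1\}^I}(-1)^{\sum_iv_i}\,n_v, \tag{6}$$
where $n_v$ counts those $p$ for which $p_I-v\in\prod_i(b_i^-,b_i^+]$.

The point $p^0$ shows that $n_0\ge1$. If $n_v>0$ for some $v\ne0$, then $y'\in U_{k+v}(s+\delta)\subseteq V_{\ell+1}(t)$. This is impossible because $\|y-y'\|\le\delta$. So the right side of (6) is positive. The left side would vanish if all its values of $N$ were 1, so one of them differs from 1.

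This holds for every $(z,y')\in(0,\delta)^I\times B_J$. For a fixed $\sigma$, the argument of $N$ in (6) runs over a cube of side $\delta$, all of which lies within $\delta$ of the point
$$\psi_{k,\sigma}(t,y)=\Big(\big(k_i+\tfrac12+\sigma_i(t_i+\ell\delta)\big)_{i\in I},\ y\Big),\qquad \ell=\sum_ik_i .$$
For at least one $\sigma$, we have $N\ne1$ on at least a $2^{-d}$ fraction of this cube. By Lemma 3, $\psi_{k,\sigma}(t,y)$ then belongs to
$$Z=\Big\{x\in[0,L]^I\times\Omega:\ \int_{\|x'-x\|\le\delta}e_P(x')\,dx'\ge c_1\delta^{d+1}\Big\}.$$

*Adding up.* For $k\in\{0,\dots,L-1\}^I$, the maps $\psi_{k,\sigma}$ on $[\epsilon,2\epsilon]^I\times\Omega$ preserve volume. Their images are disjoint, because $0<t_i+\ell\delta<\frac12$. Integrating (5) over $t$ therefore gives
$$\operatorname{vol}(Z)\ge\sum_{k,\sigma}\operatorname{vol}\big(\psi_{k,\sigma}^{-1}(Z)\big)\ge\sum_\ell\int\operatorname{vol}(A_\ell(t))\,dt\ge\frac{\epsilon^d\beta}4\operatorname{vol}(\Omega).$$
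By Fubini's theorem, the integral of $e_P$ over the $\delta$-neighborhood of $Z$ is at least
$$(2\delta)^{-d}c_1\delta^{d+1}\operatorname{vol}(Z)\ge\frac{c_1\epsilon^{d+1}\beta^2}{160\,d^2\,2^d}\cdot\frac{\operatorname{vol}(\Omega)}L .$$
Taking $c_2$ to be the first factor on the right contradicts (ii). □

#### 4.1.3 Proof of Theorem 2

Translate so that $a=0$. Put $\epsilon_r=3^{r-d}\epsilon$, $\beta_r=(4d)^{-2r}$ and $w_0=0$. Let $c_0$ be the least of the constants $c_2(d,M,\epsilon_r,\beta_r)$ for $0\le r<d$.

We choose $\pi(1),\pi(2),\dots$ in turn. After $r$ choices, let $J=\{\pi(1),\dots,\pi(r)\}$ and $\Omega_r=\prod_{q\le r}[0,w_q]\subset\mathbb R^J$. For $r<d$ we maintain the following property:
$$\text{the sets }U_k(\epsilon_r),\ k\in\{0,\dots,w_r\}^I,\text{ cover at least a }\beta_r\text{ fraction of }\Omega_r. \tag{7}$$
It holds for $r=0$ because $0\in P$.

Assume (7), and let $L$ be an integer with $w_r<L\le w_{r+1}$. The box $[0,L]^I\times\Omega_r$ lies in $R_\pi$ for any $\pi$ extending our choices. By (2), $\operatorname{vol}(\Omega_r)/L\ge1/w$. So Lemma 4 applies. It gives an index $j(L)\in I$ such that the sets $U_k(\epsilon_{r+1})$ with $k\in\{0,\dots,L\}^I$ and $k_{j(L)}=L$ cover at least a $\beta_r/(2d)$ fraction of $\Omega_r$.

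There are at least $w_{r+1}/2$ values of $L$. So some index $j$ equals $j(L)$ for at least $w_{r+1}/(2d)$ of them, and we set $\pi(r+1)=j$. For each of these $L$, the points $p$ involved have $|p_j-L|\le\frac18$. Their cubes therefore cover $[L-\frac14,L]$ in direction $j$. Projected to $\mathbb R^{J\cup\{j\}}$, these cubes cover a fraction of $\Omega_{r+1}$ that is at least
$$\frac{\beta_r}{2d}\cdot\frac1{2d}\cdot\frac14=\beta_{r+1}.$$

If $r+1<d$, this proves (7) for $r+1$. If $r+1=d$, it shows that cubes $p+Q$ with $\langle p_{\pi(d)}\rangle\le\epsilon$ cover volume at least $\beta_dw^D$ of $R_\pi$. So at least $\beta_dw^D$ such cubes meet $R_\pi$, and their centers lie in $R_\pi^+$. □

#### 4.1.4 A lower bound on $\mathcal E^*(S)$

By Theorem 2, a prescribed facility either has noticeable slack nearby or imposes a fractional part on many other facilities. Facilities with different fractional parts compete for this room. Define
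$$G(w,\epsilon)=\bigcup_\pi\{x\in R_\pi-R_\pi:\ \langle x_{\pi(d)}\rangle\le2\epsilon\}.$$
This set is symmetric about the origin, and
$$\operatorname{vol}(G(w,\epsilon))\le2^{d+2}d!\,\epsilon\,w^D. \tag{8}$$
Call a set *$G$-free* if any two distinct points of it are at distance at least 1 and have difference outside $G$.

**LEMMA 5.** *There is $K=K(d)\ge1$, and for each $0<\epsilon\le1/8$ there is $c_3=c_3(d,\epsilon)>0$, with the following property. Fix $\lambda>0$ and an integer $w\ge2$ with $\lambda w^D\ge K$. For all large $m$, every $G(w,\epsilon)$-free set $S\subset\Lambda$ with $|S|\ge\lambda m^d$ satisfies*
$$\mathcal E^*(S)\ge c_3\lambda m^d/w.$$

**Proof** Sets with bounded $\mathcal E$ have bounded size, so by compactness some $P\supseteq S$ attains $\mathcal E^*(S)$. Every $x\in\Lambda$ is within 3 of $P$. Otherwise adding $x$ would save at least 1 on a set of volume at least 1, at a price of $\kappa<1$.

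Hence deleting $p\in P\setminus S$ saves $\kappa$ and costs at most $6^d\operatorname{dist}(p,P\setminus\{p\})$. It follows that the points of $P$ are at least $\kappa6^{-d}$ apart. So Theorem 2 applies to $P$ with some $M=M(d)$.

For each $\pi$, partition $\mathbb R^d$ into a grid of half-open translates of $R_\pi$, called *$\pi$-bricks*. For a $\pi$-brick $B$ let $B^*=B+R_\pi^+$. This box contains at most $2^dMw^D$ points of $P$. Almost every point of space lies in at most $3^dd!$ of the boxes $B^*$. Call $B$ *inner* if $B^*\subseteq\Lambda$, and *heavy* if $\int_{B^*}e_P\ge c_0/w$. All but $o(m^d)$ points of $S$ lie only in inner bricks.

The points of $S$ in one $\pi$-brick have $\pi(d)$-coordinates that are more than $2\epsilon$ apart modulo 1. This has two consequences.

1. A brick contains at most $1/(2\epsilon)$ points of $S$.
2. At most $K'=2^dM(4d)^{2d}$ points of $S$ in a $\pi$-brick $B$ satisfy the conclusion of Theorem 2 for this $\pi$. Indeed, the corresponding subsets of $P\cap B^*$ are disjoint.

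A point of $S$ that lies in no heavy brick satisfies the hypothesis of Theorem 2. There are at most $d!\,m^d/w^D$ inner bricks. So if $K=3d!K'$, at most $\lambda m^d/3$ points of $S$ have all their bricks inner and none heavy.

Thus at least $\lambda m^d/2$ points of $S$ lie in heavy inner bricks, and there are at least $\epsilon\lambda m^d$ such bricks. By (3),
$$\mathcal E(P)\ge\frac{\epsilon\lambda m^d}{3^dd!}\cdot\frac{c_0}w .\qquad\square$$

### 4.2 Properties of the first facilities opened

This section proves the following lemma.

**LEMMA 6.** *There are $\gamma,C>0$, depending only on $d$, such that for all sufficiently small fixed $\theta>0$, each set $S$ in Theorem 1 has the following properties.*

(a) *For any fixed $r$,* **whp** *only $o(m^d)$ points of $S$ are within $r$ of $\partial\Lambda$.*

(b) *For any fixed box $G$ with sides at least 1,* **whp** *at most $C(\theta^2\operatorname{vol}(G)+\theta^{3/2})m^d$ ordered pairs of distinct points of $S$ have their difference in $G$.*

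(c) *For any fixed bounded symmetric Borel set $G$,* **whp** *there is a $G$-free set $S'\subset\Lambda$ with $|S'|\ge(2\gamma\theta-\theta^2\operatorname{vol}(G))m^d$, each point of which is within $3\eta$ of $S$.*

For independent points this is routine. Part (a) follows from Markov's inequality. The number of pairs with difference in $G$ has mean at most $\theta^2\operatorname{vol}(G)m^d$ and variance $O(m^d)$, which gives (b). For (c), with any $\gamma\le\frac14$, delete every point that belongs to a pair with difference in $G\cup[-1,1]^d$.

We turn to the greedy algorithms.

#### 4.2.1 Opening times

Let $f'=f$ for $H_1$ and $H_2$, and $f'=1.504f$ for $H_3$. Define the constant $\tau\in[\frac12,1)$ by $\nu\int(\tau-\|x\|)_+dx=f'$. We use the potential funds and earliest opening times of [2]. Let
$$\Phi(y,t)=\sum_{X\in\mathcal X}(t-\|X-y\|)_+,$$
and let $T(y)$ be the solution of $\Phi(y,t)=f'$. Let $S_t$ be the set of facilities opened up to and including time $t$.

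A connected city is within $t$ of its facility, so no offer from $X$ to $Y$ exceeds $(t-\|X-Y\|)_+$. Also, if $t\le1$ and no facility within 2 of $Y$ is open, then all cities within $t$ of $Y$ are unconnected. This gives two facts about every city $Y$.

(F1) $Y$ does not open before time $T(Y)$.

(F2) If $T(Y)\le1$, some facility within distance 2 of $Y$ belongs to $S_{T(Y)}$.

Under (4), we have $\Phi(y,\tau)\le f'+o(\nu)$ and $T(y)>\frac14$ for all $y\in\Lambda$. We need two further facts.

(F3) For fixed $0<\rho<2\tau$, **whp** the points of $S_\tau$ are more than $\rho$ apart.

To prove this, write $\rho=2\tau-4\zeta$. Suppose that $Y$ is open at a time $t\le\tau$ and that $\|Y-Y'\|\le\rho$. In $H_2$ a connected city always uses a nearest open facility, and in $H_1$ it offers nothing. So each city $X$ offers $Y'$ at most $(\min\{t,\|X-Y\|\}-\|X-Y'\|)_+$. By (4), at least $(1-o(1))\zeta^d\nu$ cities lie within $\zeta$ of the midpoint of $Y$ and $Y'$. Each of them offers at most $\tau-\|X-Y'\|-\zeta$. The total offer to $Y'$ is thus at most $f'-\zeta^{d+1}\nu+o(\nu)<f'$.

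(F4) **Whp**, any cities $Y,Y'$ with $T(Y)=T(Y')\le1$ and $\operatorname{dist}(Y,\partial\Lambda)\ge1$ satisfy $\|Y-Y'\|\le3\eta$.

Indeed, $T(X_i)=(f'+\sum_{l\in A}\|X_l-X_i\|)/|A|$, where $A$ indexes the cities at distance less than $T(X_i)$ from $X_i$. Suppose that (4) holds and (F4) fails. Then some third city occurs in the formula for $Y$ and not in the formula for $Y'$. For fixed indices and index sets, the two formulas agree with probability 0, as we see by conditioning on all other cities. There are finitely many choices of indices and index sets, which proves (F4).

#### 4.2.2 Active cells

Let $\Pi$ be a Poisson process of intensity $\nu$ on $\mathbb R^d$. The definitions of $\Phi$ and $T$ also make sense for $\Pi$. From now on, *cell* means a cube $z+[0,1)^d$ with $z\in\mathbb Z^d$.

**LEMMA 7.** *Let $\xi$ be a function of a point configuration, possibly depending on $n$. Suppose that $\xi$ is bounded by a constant and is determined by the points within a constant distance of the origin. Then* **whp**
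$$\sum_{z\in\{0,\dots,m-1\}^d}\xi(\mathcal X-z)=\big(\mathbf E\,\xi(\Pi)+o(1)\big)m^d.$$

**Proof** Discard the $o(m^d)$ terms near $\partial\Lambda$, and split the rest according to whether $z_1<m/2$. With $\Pi$ in place of $\mathcal X$, each half-sum has variance $O(m^d)$, so **whp** it is within $o(m^d)$ of its mean.

Each half-sum depends on a region occupying a fraction $v\le2/3$ of $\Lambda$. On that region, the density of the law of $\mathcal X$ with respect to the law of $\Pi$, at a configuration of $k$ points, is
$$\frac{\Pr[\mathrm{Po}((1-v)n)=n-k]}{\Pr[\mathrm{Po}(n)=n]}=O(1).$$
So each half-sum is concentrated for $\mathcal X$ as well. □

For $t\le\tau$, call a cell *$t$-active* if it contains a city $Y$ with $T(Y)\le t$. This depends only on the points within distance 1 of the cell. Let $q(t)$ be its probability under $\Pi$. Then $q$ is nondecreasing and $q(0)=0$. It is also continuous once $f'>1$, since $T(Y)=t$ then requires a contribution from another city and so has probability 0.

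Let $h(x)=(\tau-\|x\|)_+$. The function $y\mapsto\int h(x)h(x-y)\,dx\big/\int h^2$ is continuous and vanishes for $\|y\|\ge2\tau$. Fix $\rho\in(\frac12,2\tau)$ such that it is at most $\frac14$ for $\|y\|\ge\rho$. Call a cell *$t$-crowded* if it contains a city $Y$ for which some city $Y'$ satisfies
$$\rho\le\|Y-Y'\|\le6,\qquad T(Y),T(Y')\le t.$$

**LEMMA 8.** *For sufficiently small fixed $\theta$ and large $n$, there are times $t_-<t_+\le\tau$ with*
$$q(t_-)=2^{-d-1}\theta,\qquad q(t_+)=2\cdot5^d\theta .$$
*Under $\Pi$, a given cell is $t_+$-crowded with probability at most $\theta^{3/2}$.*

**Proof** Consider times $t_n\le\tau$ that converge to a positive limit. Let $\Gamma_n(y)$ be $\Phi(y,t_n)$ normalized to have mean 0 and variance 1. Let $u_n\ge0$ be the image of $f'$ under the same normalization. Then $T(Y)\le t_n$ exactly when $\Gamma_n(Y)\ge u_n$.

The fields $\Gamma_n$ converge in law, uniformly on compact sets, to a continuous stationary Gaussian field $\Gamma$. Indeed, their joint cumulants of order $j\ge3$ are $O(\nu^{1-j/2})$. For $j\ge2$, the $j$th cumulant of $\Gamma_n(y)-\Gamma_n(y')$ is $O(\|y-y'\|^j)$. Hence $\mathbf E|\Gamma_n(y)-\Gamma_n(y')|^{2d}=O(\|y-y'\|^{2d})$, and Kolmogorov's criterion gives tightness.

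**Whp** a cell has a point of $\Pi$ within $o(1)$ of its center. So if $u_n\to u$, then
$$\liminf q(t_n)\ge\Pr[\Gamma(0)>u]. \tag{9}$$
For $t_n=\tau$ we have $u_n=0$, so $q(\tau)\ge\frac12-o(1)$ and the times $t_\pm$ exist. For a fixed time $0<t<\tau$ we have $u_n\to\infty$, so $q(t)\to0$ by tightness. Hence $t_+\to\tau$.

Now take $t_n=t_+$. Since $q(t_+)$ is a positive constant, tightness shows that $u_n$ is bounded. It suffices to consider subsequences along which $u_n\to u$. By (9) and the normal tail estimate,
$$u\ge(1-o_\theta(1))\sqrt{2\log(1/\theta)},$$
where $o_\theta(1)\to0$ as $\theta\to0$.

If the cell is crowded, then $\Gamma_n(y)+\Gamma_n(y')\ge2u_n$ for some $y$ in its closure and some $y'$ with $\rho\le\|y-y'\|\le6$. On this compact set of pairs, $\Gamma(y)+\Gamma(y')$ has variance at most $5/2$.

We use the Borell–TIS inequality [1]. It states that a continuous centered Gaussian process on a compact set, with variances at most $s^2$, has a finite expected maximum $\mu$, and that its maximum is at least $\mu+x$ with probability at most $e^{-x^2/(2s^2)}$ for $x>0$. So the upper limit of the crowding probability is at most
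$$e^{-(2u-C)^2/5}\le\theta^{8/5-o_\theta(1)}<\theta^{3/2}.\qquad\square$$

#### 4.2.3 Proof of Lemma 6 for the greedy algorithms

By (F3), **whp** each cell contains at most $2^d$ points of $S_\tau$. For $t\le\tau$, (F1) and (F2) then show that $|S_t|$ is between $5^{-d}$ and $2^d$ times the number of $t$-active cells. By Lemmas 7 and 8, **whp**
$$S_{t_-}\subseteq S\subseteq S_{t_+}.$$
Part (a) follows from the bound on the number of points per cell.

For (b), a pair in $S_{t_+}$ at distance at most 6 starts in a $t_+$-crowded cell, and each cell accounts for at most $C$ such pairs. A pair at distance more than 6 occupies two $t_+$-active cells that are far enough apart to be independent under $\Pi$. Given the first cell, there are at most $4^d\operatorname{vol}(G)$ choices for the second. Lemmas 7 and 8 bound the two counts by $C\theta^{3/2}m^d$ and $C\theta^2\operatorname{vol}(G)m^d$ respectively.

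For (c), order the cities by $T$, breaking ties lexicographically. Call $Y$ a *leader* if $T(Y)\le t_-$ and $Y$ comes first among the cities within distance 2 of it. This depends only on the points within distance 3 of $Y$. Leaders are more than 2 apart. Under $\Pi$ they form a stationary process, of intensity $\lambda\le q(t_-)\le\theta$.

Suppose that a cell contains a city $Y$ with $T(Y)\le t_-$ and is not $t_+$-crowded. Then all cities with $T\le t_-$ that are within 6 of $Y$ are within $\rho<2$ of $Y$. The first of them is a leader. Therefore
$$5^d\lambda\ge q(t_-)-\theta^{3/2}.$$

Call a leader *good* if no other leader is within 6 of it or differs from it by a vector of $G$. Leaders with another leader within 6 lie in crowded cells, so they have intensity at most $\theta^{3/2}$. At distances greater than 6, the pair intensity of leaders is exactly $\lambda^2$, by independence. So good leaders have intensity at least
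$$\lambda-\theta^{3/2}-\theta^2\operatorname{vol}(G)\ge3\gamma\theta-\theta^2\operatorname{vol}(G),$$
where $\gamma=10^{-d}/12$ and $\theta$ is small.

Let $S'$ be the set of good leaders of $\mathcal X$ at distance at least 1 from $\partial\Lambda$. It is $G$-free, and by Lemma 7 it has the required size **whp**.

Finally, let $Y\in S'$. By (F2), some $Y'\in S_{T(Y)}\subseteq S$ is within 2 of $Y$. By (F1), $T(Y')\le T(Y)$, and equality holds because $Y$ is a leader. By (F4), $\|Y-Y'\|\le3\eta$. □

### 4.3 Completing the proof of Theorem 1

By Lemma 1, it is enough to show that **whp**
$$c\,\theta^{1+1/D}m^d\le\mathcal E^*(S)\le C\,\theta^{1+1/D}m^d .$$

*Lower bound.* Let $w=\lceil(K/(\gamma\theta))^{1/D}\rceil$. Then $\theta w^D\le2^DK/\gamma$. By (8), we can choose $\epsilon\le1/8$, depending only on $d$, such that $\theta\operatorname{vol}(G(w,\epsilon))\le\gamma$. Lemma 6(c) gives **whp** a $G(w,\epsilon)$-free set $S'$ with $|S'|\ge\gamma\theta m^d$.

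Any set containing $S$ can be turned into one containing $S'$ by moving some of its points a distance at most $3\eta$. So Lemma 5 gives
$$\mathcal E^*(S)\ge\mathcal E^*(S')-3\eta m^d\ge\Big(\frac{c_3\gamma\theta}{w}-o(1)\Big)m^d\ge c\,\theta^{1+1/D}m^d .$$

*Upper bound.* Let $W=\lceil\theta^{-1/D}\rceil$. Apply Lemma 6(a) and (b) to the finitely many boxes $\Delta(w)$ with $2\le w\le W$. **Whp**, for all these $w$,
$$|\{a\in S:\ w(a)<w\}|\le C\big(\theta^2w^D+\theta^{3/2}\big)m^d .$$
Every $a\in S$ satisfies
$$\frac1{w(a)}\le\frac1W+\sum_{w=2}^W\frac{\mathbf 1[w(a)<w]}{w(w-1)} .$$
Since $D\ge3$, Lemma 2 now gives
$$\mathcal E^*(S)\le C\Big(\frac\theta W+\theta^2W^{D-1}+\theta^{3/2}\Big)m^d\le C\,\theta^{1+1/D}m^d .\qquad\square$$
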